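# Public Keys, Private Models: Distilling Watermarked LLMs under Copula Mixing and Coin Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

Publishing a watermark key lets anyone check a text. It also reveals part of the randomness that sampled each token. We ask how much this helps an attacker who distills the model from its answers, and find that it depends on how the public key enters the sampler.

Under TextSeal's coin flip, the gain is quadratic. Any model from a known class of size $2^b$ is learned to total-variation error $\varepsilon$ from $O(b/\varepsilon)$ answers, where $\Omega(b/\varepsilon^2)$ can be necessary without the key. Under TextSeal2's copula mixing, the gain is bounded. If the published keys carry a share $\theta$ of the variance of the race input, the Kullback–Leibler divergence between any two models grows by at most $1/(1-\theta)$, and this constant is optimal. We turn this inequality into a reduction that assumes nothing about the teacher or the student: every power-law learning curve reached with the key is also reached without it, from a constant factor more answers.

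We also prove two limits. No distortion-free public watermark is free of leakage. Speculative decoding at the optimal acceptance rate, including TextSeal2's residual race, makes the factor unbounded.

## 1 Introduction

Providers of language models want others to recognise their text, and they want their models to stay private. Watermarks serve the first goal. Dual-key schemes go further and allow one key to be published, so that detection no longer goes through the provider (Sander et al., 2026a,b; Milis et al., 2026). For the second goal, providers restrict log-probabilities and logit biases, which are known to expose the model (Morris et al., 2024; Carlini et al., 2024; Finlayson et al., 2024).

These goals interact. A distortion-free watermark leaves the law of the text unchanged, but the holder of a key also sees the noise against which each token was chosen. A token that wins despite unfavourable noise probably had a large logit. Milis et al. (2026) measure how public detection helps to remove or forge a watermark, and TextSeal2 leaves further public-key attacks unanalysed (Sander et al., 2026b). To our knowledge, no earlier work bounds what a public key reveals about the model itself.

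We measure this by the *leak factor*: the largest ratio by which the key increases the divergence between two next-token distributions. TextSeal2 replaced TextSeal's coin flip by copula mixing to gain detection power. We show that the same change takes the leak factor from infinity to a small constant (Table 1).

**Table 1.** Distillation with fresh windows (Section 3.1). The last column counts the answers needed to reach total-variation error $\varepsilon$ on the hardest class of $2^b$ models. The coin flip selects the public key with probability $w$.

| Sampler | Leak factor | Answers |
|---|---|---|
| No public key | $1$ | $\Omega(b/\varepsilon^2)$ |
| Coin flip (TextSeal) | $\infty$ | $O(b/(w^2\varepsilon))$ |
| Copula mixing (TextSeal2) | exactly $1/(1-\theta)$ | $\Omega((1-\theta)b/\varepsilon^2)$ |
| Copula mixing with the residual race | unbounded over drafters | – |

We make four contributions:

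- **The exact leak of copula mixing** (Section 3.2). The factor is $1/(1-\theta)$ for every vocabulary, and the bound extends to whole corpora. The proof combines the memorylessness of the race with Talagrand's transport inequality.
- **Distillation without the key** (Section 3.3). Every attacker who uses the key can be converted into one who does not. In particular, the key cannot improve the exponent of a distillation scaling law.
- **A quadratic attack on the coin flip** (Section 3.4). Maximum likelihood with the public key converges at rate $1/n$ instead of $1/\sqrt n$, whatever the length of the answers.
- **The limits of protection** (Sections 3.5 and 3.6). Every public watermark leaks at least as much as it reduces diversity, and no verifier with optimal acceptance preserves the copula's guarantee.

## 2 Background & Related work

**Exponential races.** Gumbel-max watermarking (Aaronson, 2023) gives each token $v$ of the vocabulary $\mathcal V$ a keyed lane length $E_v\sim\mathrm{Exp}(1)$. For a next-token law $p$, it emits

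$$X=\arg\min_v E_v/p_v,\qquad\text{at time }\ \tau=\min_v E_v/p_v .$$

The lengths are computed from the key and a window of preceding tokens. We use the following classical fact (Maddison et al., 2014; Sander et al., 2026b, Lemma 1 and its proof).

**Lemma 1 (Leftovers).** *The winner $X\sim p$ and the time $\tau\sim\mathrm{Exp}(1)$ are independent. Given both, the leftovers $E_v-\tau p_v$, $v\ne X$, are i.i.d. $\mathrm{Exp}(1)$.*

**The coin flip.** TextSeal (Sander et al., 2026a) runs the race on the public key with probability $w$ and on the private key otherwise. The coin is not disclosed. Milis et al. (2026) take $w=1/2$.

**Copula mixing.** TextSeal2 (Sander et al., 2026b) merges the Gaussian values of $M$ keys into $G^\star=M^{-1/2}\sum_jG^{(j)}$. Following AutoMark (Gloaguen et al., 2026), it races on $E_v=-\ln\Phi(Z_v)$, where $Z=\rho G^\star+\sqrt{1-\rho^2}\,\eta$ and $\eta$ is fresh noise. If $M_0$ keys are published, only their normalised sum $G$ is informative, and

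$$Z=\sqrt\theta\,G+\sqrt{1-\theta}\,\xi,\qquad \theta=\rho^2M_0/M, \tag{1}$$

where $G$ and the hidden vector $\xi$ are independent standard Gaussians.

**Speculative decoding.** A draft from a cheaper law $q$ can be kept with probability at most $1-\mathrm{TV}(p,q)$ (Leviathan et al., 2023). With one draft, TextSeal2's residual race attains this rate. Hu and Huang (2024) and He et al. (2026) study the tension between acceptance and watermark strength. Section 3.6 concerns a different one, between acceptance and the secrecy of the target.

**Learning with known noise.** Zhang et al. (2026) use a teacher's Gumbel noise, with access to the teacher, to train parallel decoders. Our proofs borrow several general ideas:

- Discontinuous likelihoods give $1/n$ rates (Ibragimov and Has'minskii, 1981).
- A known marginal improves estimation (Bickel et al., 1991).
- Gaussian noise converts transport distance into divergence (Polyanskiy and Wu, 2016).
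- Averaged Bayes predictors compete with any prior (Barron, 1987; Catoni, 2004).

## 3 What a public key leaks

### 3.1 Setting

We treat the keyed values as ideal random variables. A sampler emits $x$ with probability $\pi_p(x\mid G)$ given the public values $G$, whose law does not depend on $p$. It is distortion-free if $\mathbb E\,\pi_p(\cdot\mid G)=p$. Let $P_p$ be the joint law of $(G,X)$. The *leak factor* is

$$\Lambda=\sup\frac{\mathrm{KL}(P_p\Vert P_{p'})}{\mathrm{KL}(p\Vert p')},$$

where the supremum is over pairs with $0<\mathrm{KL}(p\Vert p')<\infty$.

A *model* $m$ assigns to each prompt $c$ a law $m(\cdot\mid c)$ on answers of $T$ tokens, padded if necessary. Prompts are drawn i.i.d. from a known law on a countable set, independently of the keys. We write $D(m\Vert m')$ and $\mathrm{TV}(m,m')$ for the KL divergence and the total variation between answer laws, averaged over the prompt. Thus $D(m\Vert m')$ is the excess cross-entropy of a student $m'$ for the teacher $m$.

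A *plain corpus* consists of $n$ prompts with independent answers from $m$. A *keyed corpus* consists of $n$ prompts, their watermarked answers and the public values. We denote its law by $\mathbb P^n_m$ and consider two regimes.

- **Fresh windows.** Every position reads its own independent keyed values, as when no window occurs twice. Copula mixing has the share $\theta$ of (1).
- **Shared windows.** One table of keyed values serves all answers. A window repeated within an answer falls back to plain sampling, but windows may repeat across answers. Here we give the attacker all the keys and set $\theta=\rho^2$. Upper bounds on leakage then also cover attackers who hold fewer keys.

Throughout, $\theta<1$. All proofs are in Appendix A.

### 3.2 Copula mixing leaks a constant factor

**Theorem 1 (Leak factor of the copula).** *Under copula mixing, for all laws $p,p'$,*

$$\mathrm{KL}(P_p\Vert P_{p'})\le\frac{1}{1-\theta}\,\mathrm{KL}(p\Vert p').$$

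*The constant is optimal, already for two tokens.*

The proof asks how far the lanes must move for the same token to win under $p'$. By Lemma 1, it is enough to keep the winning time and the leftovers and to change the speeds. In Gaussian coordinates, this moves the race input by at most $2\,\mathrm{KL}(p\Vert p')$ in mean square. The attacker sees the move only through noise of variance $1-\theta$.

**Corollary 1 (Corpora).** *Let $\Lambda=1/(1-\theta)$.*

*(i) In both regimes, $\mathrm{KL}(\mathbb P^n_m\Vert\mathbb P^n_{m'})\le\Lambda n\,D(m\Vert m')$ for all models $m,m'$.*

*(ii) With fresh windows and any prior on $m$, $I(m;\text{keyed corpus})\le\Lambda\, I(m;\text{plain corpus})$.*

### 3.3 Distilling without the key

Corollary 1 limits tests between two given models. The next result limits learning, with no model class at all. A *distiller* $A_n$ is any randomised map from keyed corpora of $n$ answers to models. Its risk on the teacher $m$ is $\varepsilon_n(m)=\mathbb E\,D(m\Vert A_n)$.

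**Theorem 2 (Removing the key).** *Consider copula mixing in either regime, with $\Lambda=1/(1-\theta)$. Fix distillers $A_{n_1},\dots,A_{n_J}$ and $\gamma\in(0,1)$. There is a distiller that reads only $\sum_j\lceil\Lambda n_j/\gamma\rceil$ plain answers and whose risk on every teacher $m$ is at most*

$$\sum_{j=1}^J\gamma^{J-j}\varepsilon_{n_j}(m)+\gamma^J\,T\ln|\mathcal V|. \tag{2}$$

*In particular:*

*(i) On every teacher with $\varepsilon_n(m)\le\varepsilon<T\ln|\mathcal V|$, risk $3\varepsilon$ is reached from $\lceil2\Lambda n\rceil\,\lceil\log_2(T\ln|\mathcal V|/\varepsilon)\rceil$ plain answers.*

*(ii) Let $a>0$ and $n=2^J$. On every teacher with $\varepsilon_k(m)\le Ck^{-a}$ for all $k$, risk $2Cn^{-a}+n^{-a-1}T\ln|\mathcal V|$ is reached from at most $2^{a+2}\Lambda n+J$ plain answers.*

The keyless distiller watermarks its own current student, with keys of its own, and runs the attack on that synthetic corpus. It uses the law of the attack's output as a prior and updates this prior on real answers. Corollary 1 shows that each such round multiplies the error by $\gamma$, up to the risk of the attack itself.

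**Remark 1 (The guarantee is statistical).** The reduction is not computationally efficient, and the key can save computation. For every fixed $\theta>0$, it makes a noisy-parity teacher learnable in polynomial time (Appendix A.3). Without the key, no polynomial-time algorithm is known for this problem (Blum et al., 2003).

### 3.4 The coin flip leaks quadratically

With fresh windows, the coin flip has

$$\pi_p(x\mid g)=w\,\mathbf 1\{x=x_p(g)\}+(1-w)p_x,$$

where $x_p(g)$ wins the public race. This law jumps whenever the public winner changes, and the private key does not smooth the jump. Write $\mathrm{aff}(P,Q)=\int\sqrt{dP\,dQ}$ for the Hellinger affinity.

**Theorem 3 (Fast distillation).** *Under the coin flip with $w>0$ and fresh windows, for all models and every answer length,*

$$\mathrm{aff}(\mathbb P^1_m,\mathbb P^1_{m'})\le1-\frac{w^2}{12}\,\mathrm{TV}(m,m').$$

*Hence, if $m$ lies in a finite class $\mathcal M$, the maximum-likelihood estimate $\hat m$ from $n$ keyed answers satisfies*

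$$\mathbb P\big(\mathrm{TV}(m,\hat m)>t\big)\le|\mathcal M|\,e^{-nw^2t/12},\qquad \mathbb E\,\mathrm{TV}(m,\hat m)\le\frac{12(\ln|\mathcal M|+1)}{w^2n}.$$

The class can be all the $b$-bit weight settings of an architecture. The proof also applies if any deterministic distortion-free sampler replaces the public race. Since $\mathrm{KL}\ge2(1-\mathrm{aff})$ and $\mathrm{KL}(p\Vert p')$ is locally quadratic in $p-p'$, the leak factor is infinite.

**Corollary 2 (Separation).** *For $b\ge1$ and $0<\varepsilon\le1/16$, there is a class of $2^b$ models with the following property. Under copula mixing, any distiller with expected total-variation error below $\varepsilon$ on the whole class needs more than $(1-\theta)b/(384\varepsilon^2)$ answers. The case $\theta=0$ covers plain answers.*

The coin flip also changes scaling exponents, which Theorem 2 rules out for the copula. For a single binary token with probability in $[1/4,3/4]$, it allows KL risk $O(n^{-2}\ln^2n)$, against the usual minimax order $n^{-1}$ (Appendix A.4).

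### 3.5 No free publication, and chosen windows

Some leakage is unavoidable, even between nearly identical models.

**Proposition 1 (Leakage is at least the loss of diversity).** *Take any distortion-free sampler and a law $p$ of full support on at least two tokens. Let $X,X'$ be drawn independently from $\pi_p(\cdot\mid G)$ with the same $G$. Then*

$$\Lambda\ \ge\ \limsup_{p'\to p}\frac{\mathrm{KL}(P_{p'}\Vert P_p)}{\mathrm{KL}(p'\Vert p)}\ \ge\ \frac{1-\sum_vp_v^2}{\mathbb P(X\ne X')},$$

*and*

$$I(G;X)\le\sum_vp_v\ln\Big(1+\big(1-\Lambda^{-1}\big)\frac{1-p_v}{p_v}\Big).$$

A watermark with $\Lambda=1$ therefore carries no public signal at $p$. For the copula and two equiprobable tokens, $X$ and $X'$ are the signs of Gaussians with correlation $\theta$. So $\mathbb P(X\neq X')=\arccos(\theta)/\pi$, and the local factor is at least $\pi/(2\arccos\theta)$.

An attacker could also inspect the keyed values first and then choose where to query. Corollary 1 does not cover this attacker, but the copula remains smooth at every window.

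**Proposition 2 (Chosen windows).** *Let $\rho<1$, and fix values $g$ of the virtual key with $\max_v|\rho g_v|\le\Gamma$. Let $p,p'$ have the same support, on which $\ln(p_v/p'_v)$ ranges over an interval of length $\omega$. Then*

$$\mathrm{KL}\big(\pi_p(\cdot\mid g)\Vert\pi_{p'}(\cdot\mid g)\big)\le\frac{L^2\omega^2}{2},\qquad L=\frac{(2+\Gamma)^2}{2(1-\rho^2)}.$$

By the chain rule, an adaptive attacker who holds all the keys still needs $\Omega(L^{-2}\omega^{-2})$ tokens to distinguish two models that are this close at every context. Under the coin flip, one window where $x_p(g)\ne x_{p'}(g)$ already separates the two laws by at least $w-\mathrm{TV}(p,p')$ in total variation.

### 3.6 Speculative decoding reopens the leak

A keyed draft tells the attacker when the drafter is likely to have made a given mistake. At those positions, the emitted token reveals the target's correction.

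Consider the tokens $(0,+1,-1)$ and, for $0<\delta\le1/2$, a known drafter and two targets:

$$q=\Big(\delta,\tfrac{1-\delta}2,\tfrac{1-\delta}2\Big),\qquad p^\pm=\Big(0,\tfrac{1\pm\delta}2,\tfrac{1\mp\delta}2\Big).$$

We have $\mathrm{KL}(p^+\Vert p^-)\le3\delta^2$, so distinguishing the targets takes $\Omega(\delta^{-2})$ plain samples.

**Theorem 4 (Optimal acceptance leaks the target).** *Let one draft be drawn from $\pi_q(\cdot\mid G)$ by any distortion-free sampler, with fresh windows. Let the verifier preserve the target's law and accept with probability $1-\mathrm{TV}(p^\pm,q)$. Put $s=\mathbb E[\pi_q(0\mid G)^2]$.*

*(i) The joint laws of $(G,X)$ under the two targets have KL divergence at least $2s$. An explicit test on $n$ keyed samples errs with probability at most $4/(ns)$.*

*(ii) Under copula mixing, $s\ge\delta^{2/(1+\theta)+o(1)}$ as $\delta\to0$.*

For every $\theta>0$, the key thus saves a factor of at least $\delta^{-2\theta/(1+\theta)+o(1)}$ in samples. The theorem covers the residual race, and no other verifier with the same acceptance avoids it.

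The guarantee can be restored at some cost in acceptance. The target can run its own race on the same lanes and keep the draft only when the winners agree. This emits exactly the non-speculative text, so Theorems 1 and 2 apply. It accepts with probability at least $(1-\mathrm{TV})/(1+\mathrm{TV})$ (Daliri et al., 2024).

## 4 The bounds at TextSeal2's settings

We ran no experiments. Table 2 evaluates the formulas at strengths used by Sander et al. (2026b).

**Table 2.** Leakage under copula mixing. The local factor is the lower bound of Proposition 1 for two equiprobable tokens. The last column is the exponent of $1/\delta$ in Theorem 4, to be compared with $2$.

| $\rho$ | Published keys | $\theta$ | Local factor, at least | Leak factor | $2/(1+\theta)$ |
|---|---|---|---|---|---|
| 0.8 | 1 of 2 | 0.320 | 1.26 | 1.47 | 1.52 |
| 0.9 | 1 of 2 | 0.405 | 1.36 | 1.68 | 1.42 |
| 0.95 | 1 of 2 | 0.451 | 1.42 | 1.82 | 1.38 |
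| 0.9 | all | 0.810 | 2.50 | 5.26 | 1.10 |

At $\rho=0.9$ with one public key, a keyed answer with fresh windows is worth at most 1.68 plain answers in KL divergence. With shared windows, the last row gives the applicable bound.

## 5 Conclusion

A public watermark key is a side channel on the model, and its size depends on how the keys are combined. Choosing between keys by a coin flip lets distillation proceed at a quadratically faster rate. Adding the keys in Gaussian space limits the gain in divergence to exactly $1/(1-\theta)$ and leaves scaling exponents unchanged. This protection does not survive speculative decoding at optimal acceptance.

**Limitations.** We assume ideal keyed values. Apart from Proposition 2, prompts are independent of the keys. The attack on the coin flip needs fresh windows and a likelihood maximisation that may be expensive. Theorem 2 concerns learning the whole model in cross-entropy, and says nothing about narrower goals such as estimating its entropy. Theorem 4 is a worst-case example with a known drafter, and we do not know whether its exponent is the worst possible.

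## References

- S. Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.
- A. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 1987.
- P. Bickel, Y. Ritov, J. Wellner. Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Ann. Statist.*, 1991.
- A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.
- N. Carlini et al. Stealing part of a production language model. ICML, 2024.
- O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.
- M. Daliri, C. Musco, A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2024.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- M. Finlayson, X. Ren, S. Swayamdipta. Logits of API-protected LLMs leak proprietary information. arXiv:2403.09539, 2024.
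- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? NeurIPS, 2024.
- T. Gloaguen, R. Staab, M. Vechev. AutoMark: Enabling autoresearch to discover better LLM watermarks. arXiv:2609.37310, 2026.
- W. He, X. Li, L. Shen, W. Su, Q. Long. Improving the trade-off between watermark strength and speculative sampling efficiency for language models. arXiv:2602.01428, 2026.
- Z. Hu, H. Huang. Inevitable trade-off between watermark strength and speculative sampling efficiency for language models. NeurIPS, 2024.
- I. Ibragimov, R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
- Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.
- C. Maddison, D. Tarlow, T. Minka. A\* sampling. NeurIPS, 2014.
- G. Milis, T. Sander, T. Souček, H. Huang, P. Fernandez. Could LLM watermark detection be public? arXiv:2610.12106, 2026.
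- J. Morris et al. Language model inversion. ICLR, 2024.
- Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.
- T. Sander et al. TextSeal: A localized LLM watermark for provenance & distillation protection. 2026a.
- T. Sander, P. Fernandez et al. TextSeal2: Distortion-free LLM watermarking with copula mixing and memoryless races. arXiv:2610.40613, 2026b.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- C. Zhang, X. Hu, B. Liu, Q. Liu. Gumbel distillation for parallel text generation. arXiv:2603.22216, 2026.

## Appendix A Proofs

We write $\varphi$ for the standard normal density and $\bar\Phi=1-\Phi$. The decreasing bijection $z(u)=\Phi^{-1}(e^{-u})$ maps a lane length to its Gaussian coordinate. Standard tail estimates give $z(u)\sim\sqrt{2\ln(1/u)}$ as $u\to0$ and $z(u)\sim-\sqrt{2u}$ as $u\to\infty$.

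### A.1 The leak factor of the copula

We use Talagrand's (1996) inequality in dimension one: if $Z\sim\mathcal N(0,1)$ and $f$ is increasing, then

$$\mathbb E\big(f(Z)-Z\big)^2\le2\,\mathrm{KL}\big(\mathrm{law}\,f(Z)\,\Vert\,\mathcal N(0,1)\big). \tag{3}$$

**Proof of Theorem 1.** We may assume $\mathrm{KL}(p\Vert p')<\infty$, so that $p_v>0$ implies $p'_v>0$.

*Step 1: moving the lanes.* Run the race at speeds $p$, with winner $X$ and time $\tau$. Define

$$E'_v=E_v+\tau(p'_v-p_v),\qquad Z_v=z(E_v),\qquad Z'_v=z(E'_v).$$

Then $E=\tau p+\ell$ and $E'=\tau p'+\ell$, where $\ell$ is the vector of leftovers and $\ell_X=0$. By Lemma 1, the law of $(\tau,\ell)$ given the winner does not depend on the speeds. So, given $X=x$, the vector $E'$ has the law of the lanes conditioned on $x$ winning at speeds $p'$.

*Step 2: the cost of one lane.* Fix $v$ and condition on all the other lanes. Then $E_v\sim\mathrm{Exp}(1)$ and $E'_v=\psi(E_v)$ for an increasing, piecewise linear function $\psi$.

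- If $p_v>0$, put $y=p'_v/p_v$ and $S=p_v\min_{k\ne v}E_k/p_k\in(0,\infty]$. Then $\psi(u)=u+(y-1)\min(u,S)$. Its slope is $y$ when $v$ wins and $1$ otherwise.
- If $p_v=0$, then $\tau$ does not depend on $E_v$, and $\psi(u)=u+\tau p'_v$.

The density of $\psi(E_v)$ at $\psi(u)$ is $e^{-u}/\psi'(u)$. Hence, still conditionally,

$$\mathrm{KL}\big(\mathrm{law}\,\psi(E_v)\Vert\mathrm{Exp}(1)\big)=\mathbb E\big[\psi(E_v)-E_v-\ln\psi'(E_v)\big].$$

The map $z\circ\psi\circ z^{-1}$ from $Z_v$ to $Z'_v$ is increasing, and the bijection $z$ preserves KL divergence. So (3) applies. We then average over the other lanes, using $\mathbb E\tau=1$ and $\mathbb P(X=v)=p_v$:

$$\mathbb E(Z_v-Z'_v)^2\le2\,\mathbb E\Big[\tau(p'_v-p_v)+\mathbf 1\{X=v\}\ln\frac{p_v}{p'_v}\Big]=2\Big(p'_v-p_v+p_v\ln\frac{p_v}{p'_v}\Big).$$

Summing over $v$ gives

$$\mathbb E\Vert Z-Z'\Vert^2\le2\,\mathrm{KL}(p\Vert p'). \tag{4}$$

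*Step 3: what the attacker sees.* By (1), the law of $G$ given $Z$ is $\mathcal N(\sqrt\theta Z,(1-\theta)I)$, and $X$ is a function of $Z$. By Step 1, the laws of $G$ given $X=x$ under $P_p$ and $P_{p'}$ are therefore mixtures of such Gaussians, centred at $\sqrt\theta Z$ and $\sqrt\theta Z'$ respectively. By joint convexity, their divergence is at most

$$\frac{\theta}{2(1-\theta)}\,\mathbb E\big[\Vert Z-Z'\Vert^2\mid X=x\big].$$

The chain rule and (4) now give

$$\mathrm{KL}(P_p\Vert P_{p'})\le\mathrm{KL}(p\Vert p')+\frac{\theta}{1-\theta}\,\mathrm{KL}(p\Vert p')=\frac{\mathrm{KL}(p\Vert p')}{1-\theta}.$$

*Step 4: optimality.* Take two tokens, fix $p$ with $p_1>0$, and let $p'_1=e^{-t}$ with $t\to\infty$. Then $\mathrm{KL}(p\Vert p')=p_1t+O(1)$. For large $t$, token 1 can win under $p'$ only if $E_1<2t^2e^{-t}$ or $E_2>t^2$. For fixed $g$, this gives

$$\pi_{p'}(1\mid g)\le\bar\Phi\Big(\frac{z(2t^2e^{-t})-\sqrt\theta g_1}{\sqrt{1-\theta}}\Big)+\Phi\Big(\frac{z(t^2)-\sqrt\theta g_2}{\sqrt{1-\theta}}\Big)=e^{-(1+o(1))t/(1-\theta)}.$$

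The entropy of a binary law is at most $\ln 2$, so

$$\mathrm{KL}(P_p\Vert P_{p'})\ge\mathbb E\big[-\pi_p(1\mid G)\ln\pi_{p'}(1\mid G)\big]-\ln2 .$$

By Fatou's lemma, the right side is at least $(1-o(1))\,p_1t/(1-\theta)$. ∎

**Proof of Corollary 1.** (i) Given the prompts and the visible keyed values, the answers are independent. With shared windows, this holds because the attacker sees all the keys. The prompts and the keyed values have the same law under both models, so it suffices to treat one answer.

Let $p_t,p'_t$ be the two next-token laws at step $t$, and let $G_t$ be the values read there. By the chain rule, the divergence is a sum over steps of expectations under $m$. A step that uses plain sampling contributes $\mathrm{KL}(p_t\Vert p'_t)$. Any other step contributes $\mathrm{KL}(\pi_{p_t}(\cdot\mid G_t)\Vert\pi_{p'_t}(\cdot\mid G_t))$.

In the latter case, no earlier step of this answer has read $G_t$. So $G_t$ is standard Gaussian given the prompt and the prefix, and Theorem 1 bounds the conditional mean of this contribution by $\Lambda\,\mathrm{KL}(p_t\Vert p'_t)$. For the same reason, the prefix follows $m$. Summing over $t$ gives $\Lambda D(m\Vert m')$.

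(ii) Concatenate the answers. Let $\bar p_t$ be the Bayes predictive law of token $t$ given the prompts and the earlier tokens, without the keyed values. Let $\mathbb Q$ be the law of the keyed corpus generated from the $\bar p_t$. It does not depend on $m$, so the same chain rule gives

$$I(m;\text{keyed})\le\mathbb E_m\,\mathrm{KL}(\mathbb P^n_m\Vert\mathbb Q)\le\Lambda\sum_t\mathbb E\,\mathrm{KL}(p_t\Vert\bar p_t)=\Lambda\,I(m;\text{plain}).\qquad∎$$

### A.2 Removing the key

**Proof of Theorem 2.** We may assume that the risks in (2) are finite. Let $m_0$ be the uniform model, so that $D(m\Vert m_0)\le T\ln|\mathcal V|$. We build $m_1,\dots,m_J$ in turn and output $m_J$. Fix $j$ and condition on $m_{j-1}$.

*Step 1: a prior from the simulated attack.* Let $\mu$ be the law of the output of $A_{n_j}$ on a keyed corpus generated from $m_{j-1}$. It is determined without any access to the teacher. For the analysis, let $\nu$ be the law of the output on a keyed corpus generated from $m$. Data processing and Corollary 1(i) give

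$$\mathrm{KL}(\nu\Vert\mu)\le\Lambda n_j\,D(m\Vert m_{j-1}),\qquad\int D(m\Vert f)\,\nu(df)=\varepsilon_{n_j}(m).$$

*Step 2: updating on plain answers.* Read $k=\lceil\Lambda n_j/\gamma\rceil$ new plain pairs $(c_i,x_i)$. Let $f_i$ be the posterior mean model under the prior $\mu$, given the first $i-1$ pairs. Set $m_j=k^{-1}\sum_{i=1}^kf_i$. Means are taken between laws of whole answers, so $m_j$ is again a model.

The predictive probabilities telescope:

$$\sum_{i=1}^k\mathbb E\,D(m\Vert f_i)=\mathbb E\Big[-\ln\int\prod_{i=1}^k\frac{f(x_i\mid c_i)}{m(x_i\mid c_i)}\,\mu(df)\Big].$$

Gibbs' variational inequality states that $-\ln\int e^{-F}d\mu\le\int F\,d\nu+\mathrm{KL}(\nu\Vert\mu)$. It bounds the right side by $k\,\varepsilon_{n_j}(m)+\mathrm{KL}(\nu\Vert\mu)$.

*Step 3: contraction.* By convexity of $D(m\Vert\cdot)$ and Step 1,

$$\mathbb E\big[D(m\Vert m_j)\mid m_{j-1}\big]\le\varepsilon_{n_j}(m)+\gamma\,D(m\Vert m_{j-1}).$$

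Iterating gives (2).

For (i), take $n_j=n$, $\gamma=1/2$ and $J=\lceil\log_2(T\ln|\mathcal V|/\varepsilon)\rceil$. For (ii), take $n_j=2^j$ and $\gamma=2^{-a-1}$. The sum in (2) is then at most $Cn^{-a}\sum_{i\ge0}2^{-i}$, and $\gamma^J=n^{-a-1}$. The number of answers is at most $2^{a+1}\Lambda\cdot2n+J$. ∎

### A.3 Noisy parities

**Proof of Remark 1.** Prompts $c$ are uniform in $\mathbb F_2^b$. The teacher emits the bit $\langle\beta,c\rangle$, for a secret $\beta$, with probability $3/4$, and the other bit otherwise. Windows are fresh.

Put $t^2=400(1-\theta)\theta^{-1}\ln b$. Keep the samples whose two public values both lie in $[-t-1,-t]$. This retains an expected fraction at least $\varphi(t+1)^2=b^{-O(1)}$, independently of the prompts.

On a kept sample, with probability at least $1-4b^{-2}$, both hidden terms in (1) have absolute value at most $\sqrt\theta\,t/10$. Both $Z_v$ then lie in $[-1.1\sqrt\theta\,t-1,\,-0.9\sqrt\theta\,t]$. For large $b$, the two lane lengths have ratio at most $(1.1/0.9)^2+o(1)<3$, so the likelier token wins.

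With probability $1-o(1)$, the first $2b$ kept samples are therefore all noiseless and their prompts span $\mathbb F_2^b$. Gaussian elimination recovers $\beta$. ∎

### A.4 The coin flip

**Proof of Theorem 3.** Put $\kappa=w^2/2$. The passage from tokens to answers follows the style of Foster et al. (2024).

*Step 1: one token.* Let $x=x_p(G)$, $x'=x_{p'}(G)$ and $B=\{x\ne x'\}$. Since $x\sim p$ and $x'\sim p'$, we have $\mathbb P(B)\ge\mathrm{TV}(p,p')$. Let $U$ be the total variation between $\pi_p(\cdot\mid G)$ and $\pi_{p'}(\cdot\mid G)$. Pairing their difference with the difference of indicator vectors $\mathbf 1_x-\mathbf 1_{x'}$ gives

$$2U\mathbf 1_B\ge2w\mathbf 1_B+(1-w)\langle p-p',\mathbf 1_x-\mathbf 1_{x'}\rangle .$$

The last inner product has mean $\Vert p-p'\Vert_2^2\ge0$. So $\mathbb E[U\mathbf 1_B]\ge w\,\mathbb P(B)$, and Cauchy–Schwarz gives $\mathbb EU^2\ge w^2\,\mathbb P(B)$. Two laws at total variation $U$ have affinity at most $\sqrt{1-U^2}\le1-U^2/2$. Hence

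$$\mathrm{aff}(P_p,P_{p'})\le1-\kappa\,\mathrm{TV}(p,p'). \tag{5}$$

*Step 2: one answer.* Fix the prompt and generate a keyed answer from $m$. Define

$$R_t=\prod_{i\le t}\frac{\pi_{p'_i}(X_i\mid G_i)}{\pi_{p_i}(X_i\mid G_i)},\qquad S_t=\sum_{i\le t}\mathrm{TV}(p_i,p'_i),\qquad Y=\min(1,S_T).$$

The affinity for this prompt is $\alpha=\mathbb E\sqrt{R_T}$. Each $S_t$ is determined before step $t$. By (5) and $(1-u)e^u\le1$, the process $\sqrt{R_t}\,e^{\kappa S_t}$ is a supermartingale. Thus

$$\kappa\,\mathbb E\big[\sqrt{R_T}\,Y\big]\le\mathbb E\big[\sqrt{R_T}\,(e^{\kappa S_T}-1)\big]\le1-\alpha .$$

For $Y\in[0,1]$ we have $Y\le2\sqrt{R_T}\,Y+(1-\sqrt{R_T})^2$. Also $\mathbb E(1-\sqrt{R_T})^2\le2(1-\alpha)$, because $\mathbb ER_T\le1$. Therefore

$$\mathbb EY\le(2/\kappa+2)(1-\alpha)\le6(1-\alpha)/w^2 .$$

*Step 3: back to total variation.* Couple plain answers from $m$ and $m'$ maximally at each step, for as long as they agree. Evaluate $S_t$ along the first answer. The probability that they first differ at a step with $S_t\le1$ is at most

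$$\mathbb E\sum_t\mathrm{TV}(p_t,p'_t)\,\mathbf 1\{S_t\le1\}\le\mathbb EY.$$

Any other disagreement implies $S_T>1$, which has probability at most $\mathbb EY$. So the total variation for this prompt is at most $2\,\mathbb EY\le12(1-\alpha)/w^2$. Averaging over prompts proves the first claim.

*Step 4: maximum likelihood.* Apply Markov's inequality to the square root of the likelihood ratio. A model $m'$ is at least as likely as $m$ with probability at most

$$\mathrm{aff}(\mathbb P^1_m,\mathbb P^1_{m'})^n\le e^{-nw^2\mathrm{TV}(m,m')/12}.$$

A union bound gives the tail estimate. Integrating the minimum of that estimate and $1$ gives the bound on the mean. ∎

**Proof of Corollary 2.** Use $b$ equiprobable prompts and one binary token. At prompt $j$, token 1 has probability $(1+\beta_j\Delta)/2$, where $\beta\in\{\pm1\}^b$ and $\Delta=8\varepsilon\le1/2$. Two models that differ in one sign have

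$$D=\frac{\Delta}{b}\ln\frac{1+\Delta}{1-\Delta}\le\frac{3\Delta^2}{b}.$$

If $n\le(1-\theta)b/(6\Delta^2)$, Corollary 1 and Pinsker's inequality put their keyed corpora within total variation $1/2$. For uniform $\beta$, every guess of $\beta_j$ therefore errs with probability at least $1/4$. Guess $\beta_j$ from the side of $1/2$ on which the student's probability lies. Each error costs at least $\Delta/2$ at that prompt, so the expected error is at least $\Delta/8=\varepsilon$. ∎

**The binary example of Section 3.4.** Run maximum likelihood on a grid of spacing at most $n^{-3}$ in $[1/4,3/4]$, with $O(n^3)$ points. For a teacher on the grid, the tail bound of Theorem 3 gives $\mathbb E\,\mathrm{TV}^2=O(n^{-2}\ln^2n)$ at fixed $w$.

Any other teacher can be coupled with its nearest grid point by using the same keys and coins. The two corpora then differ with probability at most $n\cdot n^{-3}$, so the same bound holds. Finally, $\mathrm{KL}\le\frac{16}{3}\mathrm{TV}^2$ on this interval.

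### A.5 No free publication

**Proof of Proposition 1.** Fix $v$, and write $\pi_v=\pi_p(v\mid G)$, $V_v=p_v(1-p_v)$ and $W_v=\mathbb E[\pi_v(1-\pi_v)]$. Move $p$ along the segment towards the point mass at $v$, so that $p'_v=p_v+u$. Then $\mathrm{KL}(p'\Vert p)=u^2/(2V_v)+O(u^3)$.

Consider the bounded statistic $F=\mathbf 1\{X=v\}-\pi_v$. Under $P_p$ it has mean $0$ and variance $W_v$. Under $P_{p'}$ it has mean $u$, because the sampler is distortion-free and the law of $G$ is unchanged. For each $\lambda>0$, the Donsker–Varadhan inequality gives

$$\mathrm{KL}(P_{p'}\Vert P_p)\ge\lambda u\,\mathbb E_{p'}F-\ln\mathbb E_p\,e^{\lambda uF}=\big(\lambda-\lambda^2W_v/2\big)u^2+O(u^3).$$

Let $u\to0$ and then optimise over $\lambda$. The limit superior in the statement is thus at least $V_v/W_v$ for every $v$. It is therefore at least $\sum_vV_v/\sum_vW_v$, which is the stated ratio.

We have also shown that $W_v\ge V_v/\Lambda$. Hence $\mathbb E\pi_v^2=p_v-W_v\le p_v^2+(1-\Lambda^{-1})V_v$. Jensen's inequality then gives the second claim:

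$$I(G;X)=\sum_vp_v\,\mathbb E\Big[\ln\frac{\pi_v}{p_v}\,\Big|\,X=v\Big]\le\sum_vp_v\ln\frac{\mathbb E\pi_v^2}{p_v^2}.\qquad∎$$

### A.6 Chosen windows

**Proof of Proposition 2.** We adapt the privacy argument for report-noisy-max (Dwork and Roth, 2014). Fix $x$ in the support, and put $\mu=\rho g_x$ and $\sigma=\sqrt{1-\rho^2}$. Given $g$, the lanes are independent, and $E_x$ has distribution function $F(u)=\bar\Phi((z(u)-\mu)/\sigma)$. So

$$\pi_p(x\mid g)=\mathbb E\,F\big(p_x\min_{v\ne x}E_v/p_v\big).$$

Replacing $p$ by $p'$ multiplies the argument of $F$ by a factor in $[e^{-\omega},e^\omega]$. If $uF'(u)/F(u)\le L$ for all $u$, the log-ratio of the two keyed laws therefore lies in $[-L\omega,L\omega]$. Hoeffding's lemma then bounds their divergence by $(2L\omega)^2/8$, as claimed.

It remains to bound $uF'/F$. Let $h=\varphi/\bar\Phi$ be the Gaussian hazard rate. It is increasing and 1-Lipschitz, with $h(t)\ge t$ and $0.79<h(0)<0.8$. With $z=z(u)$ and $y=(z-\mu)/\sigma$,

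$$\frac{uF'(u)}{F(u)}=\frac{k(z)\,h(y)}{\sigma},\qquad k(z)=\frac{-\Phi(z)\ln\Phi(z)}{\varphi(z)}.$$

For $z\ge0$, the inequality $-t\ln t\le1-t$ gives $k(z)\le1/h(z)$. For $z<0$, we have $-\ln\Phi(z)=\ln2+\int_0^{|z|}h$ and $\Phi(z)/\varphi(z)=1/h(|z|)$, so $k(z)\le1+|z|$. There are three cases.

- If $z\ge0$, then $h(y)\le(h(0)+z+\Gamma)/\sigma$. The ratio is at most $(2+2\Gamma)/\sigma^2$.
- If $z<0\le y$, then $\sigma y\le\Gamma-|z|$. The ratio is at most $(1+|z|)(1+\Gamma-|z|)/\sigma^2\le(1+\Gamma/2)^2/\sigma^2$.
- If $z<0$ and $y<0$, then $h(y)\le2\varphi(y)$ and $|z|\le\Gamma+|y|$. The ratio is at most $2(1+\Gamma+|y|)\varphi(y)/\sigma\le(2+\Gamma)/\sigma$.

Each bound is at most $L$. ∎

### A.7 Speculative decoding

**Proof of Theorem 4.** Write $\pi_v=\pi_q(v\mid G)$.

*Step 1: the verifier has no choice.* The acceptance probability is $1-\delta$, and the draft $0$ can never be kept. So the drafts $\pm1$ are kept almost surely. Under $p^+$, kept drafts already supply all the mass of token $-1$, so every rejected draft is replaced by $+1$. The case of $p^-$ is symmetric. Hence

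$$\mathbb E_{p^\pm}[X\mid G]=\pi_{+1}-\pi_{-1}\pm\pi_0 .$$

*Step 2: the test.* Given $G$, the two laws of $X$ are at total variation $\pi_0$. Pinsker's inequality gives a divergence of at least $2\,\mathbb E\pi_0^2=2s$.

The statistic $Y=\pi_0\,(X-\pi_{+1}+\pi_{-1})$ has mean $\pm s$ under $p^\pm$, and $\mathbb EY^2\le4s$. By Chebyshev's inequality, the sign of the sum of $n$ independent copies errs with probability at most $4/(ns)$. This proves (i).

*Step 3: the copula.* Run two draft races with the same $G$ and independent hidden noise, with lanes $E$ and $\tilde E$. Then $s$ is the probability that token $0$ wins both. It suffices that $E_0,\tilde E_0<\delta$ and that the other four lanes exceed $1/2$. These two events are independent.

The second event has probability at least $e^{-2}$, by Jensen's inequality conditionally on $G$. The first says that two standard Gaussians with correlation $\theta$ both exceed $z=z(\delta)$. On the square $[z,z+1]^2$, their joint density is at least $c_\theta\,e^{-(z+1)^2/(1+\theta)}$ for a constant $c_\theta>0$. Since $z^2=(2+o(1))\ln(1/\delta)$, we obtain $s\ge\delta^{2/(1+\theta)+o(1)}$. ∎
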